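# Proper Scoring Rules, Non-Euclidean Errors, and Monte Carlo Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The energy score on $\mathbb R^m$ is strictly proper, reduces to a power $\|x-y\|_2^\alpha$ of the Euclidean error for point forecasts, and can be estimated without bias from two draws of the forecast. If $m\ge3$, its formula becomes improper when the Euclidean norm is replaced by the $\ell_p$ norm with $p>2$. This paper shows that further draws remove the obstruction, and studies how many are needed.

For every norm on $\mathbb R^m$ and every $\alpha\in(0,1]$, we construct a strictly proper scoring rule that reduces to $\|x-y\|^\alpha$ and has an unbiased estimate from finitely many draws. For the $\ell_p$ norm with $2<p<\infty$, the fewest draws possible is of order $m^{\alpha(1/4-1/(2p))}$. For the same $p$ and all $\alpha\in(0,2)$, the best factor within which a proper rule with $n\ge2$ draws can reproduce $\|x-y\|_p^\alpha$ is of order $1+m^{\alpha(1/2-1/p)}/n^2$. The constants depend on $p$ and $\alpha$ only. For the maximum norm, both statements hold up to powers of $\log m$. The lower bounds require no continuity, invariance or strict propriety.

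*Key words and phrases.* Cotype; Energy score; Ensemble forecast; Fair score; Markov's inequality; Max-stable distribution; Schoenberg's problem.

## 1 Introduction

Forecasts of vector-valued quantities are often available only as random draws, such as the members of an ensemble or the output of a generative model. Their users frequently have a measure of error in mind. If the largest deviation over $m$ sites matters, for example, the natural measure is the maximum norm. It is then desirable to have a scoring rule that rewards honest probabilities, agrees with the given error for point forecasts, and can be evaluated from draws.

Gneiting and Raftery (2004, Section 4.3), building on Székely (2003), met these three demands for the Euclidean norm. We treat scores as penalties, so that their *energy score* with index $\alpha\in(0,2)$ reads

$$\mathrm{ES}(P,x)=E\|X-x\|_2^\alpha-\tfrac12E\|X-X'\|_2^\alpha,\tag{1}$$

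where $X$ and $X'$ are independent draws from the forecast $P$. The score is strictly proper, and it equals $\|x-y\|_2^\alpha$ if $P$ is the point measure $\delta_y$. Two draws give an unbiased estimate. Unbiasedness carries the incentive for honesty over to finite ensembles (Ferro 2014), and it is used in the training of generative forecasts (Pacchiardi et al. 2021).

How far can this combination of properties be extended? Formula (1) remains proper for the $\ell_p$ norm if $\alpha\le p\le2$ (Gneiting and Raftery 2007; Waghmare and Ziegel 2025). In general, it is proper only if $\|x-y\|^\alpha$ is a negative definite kernel. For $m\ge3$ and $2<p\le\infty$ this fails for every $\alpha>0$, by the solution of a problem of Schoenberg (1938) due to Misiewicz (1989) and Koldobsky (1992); see also Zastavnyi (1993). These results concern one formula, however, and say nothing about other scoring rules.

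Two further lines of work are relevant. Any loss function yields a proper rule through its Bayes act (Grünwald and Dawid 2004). For a norm this is the distance to a median, which is neither strictly proper nor estimable without bias from finitely many draws. On finite sample spaces, Frongillo, Kimpara and Waggoner (2022) showed that the number of draws needed for a *given* rule is its degree as a polynomial in $P$. Our problem is to find the smallest degree among *all* proper rules that reproduce a given error. We are not aware of earlier bounds for this problem when $p>2$.

Table 1 collects our results. A rule is *exact* if it reduces to $\|x-y\|^\alpha$ for point forecasts, and its *distortion* is the factor within which it does so.

**Table 1:** Orders of magnitude in dimension $m\ge2$, up to constants that depend on $p$ and $\alpha$. The lower bounds hold for all proper rules. The upper bounds come from rules that are strictly proper for distributions with a finite moment of order $\alpha$.

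| Norm | Fewest draws for an exact rule, $0<\alpha\le1$ | Least distortion with $n\ge2$ draws, $0<\alpha<2$ |
|---|---|---|
| $\ell_p$, $2<p<\infty$ | $m^{\alpha(1/4-1/(2p))}$ | $1+m^{\alpha(1/2-1/p)}/n^2$ |
| $\ell_\infty$, lower bound | $(m/\log m)^{\alpha/4}$ | $1+(m/\log m)^{\alpha/2}/n^2$ |
| $\ell_\infty$, upper bound | $m^{\alpha/4}$ | $1+m^{\alpha/2}/n^2$ |
| Any norm, upper bound | $m^{\alpha/2}$ | |

In particular, if $2<p<\infty$ and the number of draws stays bounded, no proper rule approximates the $\ell_p$ error better than the Euclidean score (1) does, except by a constant factor.

Section 2 derives an approximate triangle inequality for scoring rules with unbiased estimates, and Section 3 deduces the lower bounds. Section 4 introduces a family of strictly proper rules whose values at point forecasts can be prescribed. Section 5 applies it to norms, and Section 6 notes what remains open. Two auxiliary results are proved in the appendix.

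## 2 Scoring rules with unbiased Monte Carlo estimates

Let the sample space be a real normed space, and let $\mathcal P_{\rm f}$ be the class of probability measures with finite support. On $\mathbb R^m$, let $\mathcal P_\alpha$ be the class of Borel probability measures with a finite moment of order $\alpha$. For a real-valued scoring rule $S$, put

$$S(P,Q)=\int S(P,x)\,\mathrm dQ(x),\qquad d(P,Q)=S(P,Q)-S(Q,Q).$$

The rule is *proper* relative to a class if $d(P,Q)\ge0$ on that class. It is *strictly proper* if, in addition, $d(P,Q)=0$ implies $P=Q$.

**Definition 2.1** A scoring rule $S$ is an *$n$-draw rule* if there is a real-valued function $s$ such that

$$S(P,x)=E\,s(X_1,\ldots,X_n;x)$$

for all $P$ in the class and all $x$, where $X_1,\ldots,X_n$ are independent with distribution $P$. It has *distortion at most $D$ at index $\alpha$* if

$$\|x-y\|^\alpha\le S(\delta_y,x)\le D\,\|x-y\|^\alpha\quad\text{for all }x,y.\tag{2}$$

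It is *exact* if (2) holds with $D=1$.

Estimates that use auxiliary random numbers are covered by averaging over these. Lower bounds will be proved relative to $\mathcal P_{\rm f}$, and so they apply to every larger class.

The square root of the energy score is a distance in a Hilbert space. The following lemma shows that some of this structure persists for any number of draws. We use Markov's inequality: a polynomial $g$ of degree at most $n$ satisfies $\max|g'|\le2n^2\max|g|$, with both maxima taken over $[0,1]$ (Borwein and Erdélyi 1995, Section 5.1). Its use for lower bounds on degrees is familiar from Nisan and Szegedy (1994).

**Lemma 2.2** *Let $S$ be an $n$-draw rule that is proper relative to $\mathcal P_{\rm f}$, with $S(\delta_x,x)=0$ for all $x$. Then $S\ge0$, and for all $P,Q\in\mathcal P_{\rm f}$ and all $x$,*

$$\sqrt{S(Q,x)}\le\sqrt{S(P,x)}+2n\sqrt{d(P,Q)}.\tag{3}$$

*Proof.* Propriety gives $S(P,x)\ge S(\delta_x,x)=0$. Let $Q_t=(1-t)Q+t\delta_x$. Then $g(t)=S(Q_t,x)$ is a polynomial of degree at most $n$. Applying propriety under $Q_t$ and then under $Q$, we obtain

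$$(1-t)S(P,Q)+tS(P,x)\ge(1-t)S(Q_t,Q)+tg(t)\ge(1-t)S(Q,Q)+tg(t).$$

Hence $g(t)\le S(P,x)+d(P,Q)/t$ for $t\in(0,1]$. The choice $P=Q$ shows that $0\le g\le g(0)$ on $[0,1]$. Markov's inequality for $g-g(0)/2$ then yields $g(t)\ge(1-n^2t)g(0)$. With $t=\theta/n^2$ and $\theta\in(0,1)$, it follows that

$$S(Q,x)\le\frac{S(P,x)+n^2d(P,Q)}{1-\theta}+\frac{n^2d(P,Q)}{\theta}.$$

The infimum over $\theta$ is $\big(\sqrt{S(P,x)+n^2d(P,Q)}+n\sqrt{d(P,Q)}\big)^2$, which implies (3). ■

A first consequence is that no number of draws allows an index beyond 2.

**Corollary 2.3** *On a nonzero normed space, no $n$-draw rule that is proper relative to $\mathcal P_{\rm f}$ has finite distortion at an index $\alpha>2$.*

*Proof.* Divide a segment of unit length from $y$ to $x$ into $J$ equal parts, and apply (3) to successive point measures. This gives $1\le2n\sqrt D\,J^{1-\alpha/2}$, which fails for large $J$. ■

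## 3 Lower bounds for the number of draws

We now follow a random walk that moves in $k$ directions, one after another. The expected score cannot grow much along the walk, so in one of the directions successive distributions have small divergence. The drift in that direction nevertheless covers a long distance, and (3) forces $n$ to be large. Smoothing and averaging over a lattice are used in a related way in the theory of metric cotype (Mendel and Naor 2008).

**Theorem 3.1** *Let $v_1,\ldots,v_k$ be unit vectors in a normed space, and let $\sigma^2=E\|\sum_iZ_iv_i\|^2$, where the $Z_i$ are independent standard normal variables. If an $n$-draw rule is proper relative to $\mathcal P_{\rm f}$ and has distortion at most $D$ at index $\alpha\in(0,2]$, then*

$$n^2D\ge\frac1{400}\left(\frac k{\sigma^2}\right)^{\alpha/2}.$$

*Proof.* Put $i(j)=\lceil j/k\rceil$ for $j=1,\ldots,k^2$, and let $B_1,\ldots,B_{k^2}$ be independent and uniform on $\{0,1\}$. For $z\in\mathbb Z^k$ and $0\le j\le k^2$, let $Q_{j,z}$ be the distribution of

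$$\sum_{i=1}^kz_iv_i+\sum_{l=1}^jB_l\,v_{i(l)},$$

and write $H_j(z)=S(Q_{j,z},Q_{j,z})$. Comparison with the point forecast at the mean gives

$$0\le H_j(z)\le D\,E\Big\|\sum_{l\le j}(B_l-\tfrac12)v_{i(l)}\Big\|^\alpha\le D\Big(\frac{\pi k\sigma^2}8\Big)^{\alpha/2}=:M.\tag{4}$$

For the last inequality, realize $2B_l-1$ as the sign of a standard normal variable $G_l$. The sum in (4) is then the conditional expectation of $\sqrt{\pi/8}\sum_{l\le k^2}G_lv_{i(l)}$ given the first $j$ signs, and Jensen's inequality applies.

Let $e_1,\ldots,e_k$ be the standard basis of $\mathbb Z^k$, and put $d_j(z)=d(Q_{j,z},Q_{j-1,z})$. The measure $Q_{j,z}$ is the equal mixture of $Q_{j-1,z}$ and $Q_{j-1,z+e_{i(j)}}$. By propriety,

$$d_j(z)\le2H_j(z)-H_{j-1}(z)-H_{j-1}(z+e_{i(j)}).$$

We average over $z\in\{1,\ldots,k^2\}^k$. By (4), the shift in the last term changes its average by at most $M/k^2$. The sum over $j$ then telescopes, so the average of $\sum_jd_j(z)$ is at most $3M$. Consequently, there are $z$ and $i$ such that the $k$ terms with $i(j)=i$ sum to at most $3M/k$. By the Cauchy–Schwarz inequality,

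$$\sum_{j:\,i(j)=i}\sqrt{d_j(z)}\le\sqrt{3M}.$$

Let $Q=Q_{(i-1)k,z}$ and $Q'=Q_{ik,z}$. Apply (3) along the sequence $\delta_y,Q,Q_{(i-1)k+1,z},\ldots,Q'$. Since $d(Q,\delta_y)=S(Q,y)$, we find for all $x$ and $y$ that

$$\|x-y\|^{\alpha/2}\le\sqrt{S(\delta_y,x)}\le2n\sqrt{S(Q,y)}+2n\sqrt{3M}+\sqrt{S(Q',x)}.$$

Now let $X\sim Q'$ and $Y\sim Q$ be independent. The distribution of $X-Y$ is symmetric about $(k/2)v_i$, so $\|X-Y\|\ge k/2$ with probability at least $\frac12$. Taking expectations and using (4), we get

$$\tfrac12(k/2)^{\alpha/2}\le(2n+2\sqrt3\,n+1)\sqrt M\le7n\sqrt M.$$

Thus $196\,n^2D\ge(2k/(\pi\sigma^2))^{\alpha/2}$, and the claim follows. ■

**Corollary 3.2** *Suppose that an $n$-draw rule on $\mathbb R^m$ is proper relative to $\mathcal P_{\rm f}$ and has distortion at most $D$ at index $\alpha\in(0,2]$ for the $\ell_p$ norm. Then*

$$n^2D\ge\frac{m^{\alpha(1/2-1/p)}}{400\,p^{\alpha/2}}\quad\text{if }2<p<\infty,\qquad n^2D\ge\frac1{3000}\Big(\frac m{2+\log m}\Big)^{\alpha/2}\quad\text{if }p=\infty.$$

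*Proof.* Take the $m$ coordinate vectors. If $p<\infty$, then $\sigma\le(m\,E|Z_1|^p)^{1/p}\le\sqrt p\,m^{1/p}$. If $p=\infty$, comparison with the $\ell_q$ norm for $q=2+\log m$ gives $\sigma\le e\sqrt q$. ■

The spaces $\ell_p$ and $L_p[0,1]$ contain isometric copies of $(\mathbb R^m,\|\cdot\|_p)$ for all $m$, and $C[0,1]$ does so with $p=\infty$. Hence, for forecasts of sequences or curves with $p>2$, no proper rule with finitely many draws has finite distortion at any index.

## 4 Construction of strictly proper scoring rules

### 4.1 A convex polynomial

We generate scoring rules from a convex function, in the manner of Savage (1971). The function is a polynomial in two expectations, one of which locates the forecast while the other measures the error. The next lemma, proved in the appendix, makes the cost of locating the forecast small.

**Lemma 4.1** *There is an absolute constant $C_0$ such that for each $n\ge4$ some polynomial $\Theta$ of degree at most $n-2$ satisfies*

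$$\Theta>0,\quad\Theta''>0,\quad\Theta\,\Theta''\ge4(\Theta')^2\quad\text{on }[0,1],\qquad\Theta'(0)=-1,\qquad\Theta(0)\le C_0/n^2.$$

Define $\Gamma(a,b)=a^2\Theta(b)$ on $\mathbb R\times[0,1]$. Its second derivative in the direction $(\dot a,\dot b)$ is

$$2\Theta\dot a^2+4a\Theta'\dot a\dot b+a^2\Theta''\dot b^2\ge\big(2\Theta-4(\Theta')^2/\Theta''\big)\dot a^2\ge\Theta\dot a^2.$$

Hence, for $c=(a,b)$ and $c'=(a',b')$, the Taylor remainder satisfies

$$R(c,c'):=\Gamma(c')-\Gamma(c)-\langle\nabla\Gamma(c),c'-c\rangle\ge\tfrac12\big(\min\nolimits_{[0,1]}\Theta\big)(a-a')^2.\tag{5}$$

### 4.2 A multiscale score

Fix a norm on $\mathbb R^m$ and an index $\alpha\in(0,2)$, and put $\lambda=3^{1/\alpha}$. A *window* is an even, nonnegative Lipschitz function $\varphi$ that vanishes outside the unit ball and has $\int\varphi^2=1$. Let $\varphi_\tau(z)=\tau^{-m/2}\varphi(z/\tau)$. We superpose windows at all scales, as in the embedding of Assouad (1983). For $\tau>0$ and $u=(u_1,u_2)\in\mathbb R^m\times\mathbb R^m$, define

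$$f_{\tau,u}(x)=\varphi_\tau(u_1-x)\,\varphi_{\lambda\tau}(u_2-x),\qquad\mathrm d\mu=\alpha\tau^{\alpha-1}\,\mathrm d\tau\,\mathrm du.$$

With $\rho(z)=\int\varphi(v)\varphi(v-z)\,\mathrm dv$ and $K(z)=\rho(z)\rho(z/\lambda)$, we have

$$\int f_{\tau,u}(x)f_{\tau,u}(y)\,\mathrm du=K\big((x-y)/\tau\big)\le1.\tag{6}$$

Put

$$\psi(z)=\int_0^\infty\big(1-K(z/\tau)\big)\,\alpha\tau^{\alpha-1}\,\mathrm d\tau.$$

By Plancherel's theorem, $\rho$ is the characteristic function of a symmetric random vector $\xi$ with $E\langle z,\xi\rangle^2=\int\langle z,\nabla\varphi\rangle^2$. If $\xi'$ is an independent copy, then $K$ is the characteristic function of $\xi+\xi'/\lambda$. Therefore

$$\psi(z)=\kappa_\alpha\,E|\langle z,\xi+\xi'/\lambda\rangle|^\alpha\le\kappa_\alpha\Big(2\int\langle z,\nabla\varphi\rangle^2\Big)^{\alpha/2},\tag{7}$$

where $\kappa_\alpha=\alpha\int_0^\infty(1-\cos t)\,t^{-1-\alpha}\,\mathrm dt<\infty$. In particular, $\psi$ is even, and it is subadditive if $\alpha\le1$.

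Now let $h_{\tau,u}(x)\in[0,1]$ be jointly measurable and such that

$$h_{\tau,u}(x)=0\quad\text{whenever}\quad\|x-u_1\|\le2\tau.\tag{8}$$

We omit the subscripts $\tau$ and $u$, write $c_P=(a_P,b_P)=(\int f\,\mathrm dP,\int h\,\mathrm dP)$, and define

$$S_h(P,x)=\int R(c_P,c_{\delta_x})\,\mathrm d\mu.\tag{9}$$

**Theorem 4.2** *Let $n\ge4$ and $\alpha\in(0,2)$. The score (9) is an $n$-draw rule that is strictly proper relative to $\mathcal P_\alpha$. If $U_1$ and $U_2$ are independent with density $\varphi^2$, then*

$$S_h(\delta_y,x)=2\Theta(0)\,\psi(x-y)+\int_0^\infty E\,h_{\tau,(y+\tau U_1,\,y+\lambda\tau U_2)}(x)\;\alpha\tau^{\alpha-1}\,\mathrm d\tau.\tag{10}$$

*Proof.* Write $(a,b)=c_P$. By (8), $f(x)h(x)=0$, so that $\Gamma(c_{\delta_x})=\Theta(0)f(x)^2$. The integrand in (9) thus equals

$$\Theta(0)\big(f(x)-a\big)^2+\big(a^2-2af(x)\big)\big(\Theta(b)-\Theta(0)\big)-a^2\Theta'(b)\big(h(x)-b\big).\tag{11}$$

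By (6), the first term integrates to $\Theta(0)\,E[2\psi(X_1-x)-\psi(X_1-X_2)]$.

Expand the other two terms into monomials. Each has exactly two factors from $\{a,f(x)\}$, at least one from $\{b,h(x)\}$, and at most $n$ from $\{a,b\}$. Assign a separate draw to each factor $a$ or $b$. The monomial becomes the expectation of a product $f(y)f(y')h(y'')$ times factors in $[0,1]$, where $y,y',y''$ are among $x,X_1,\ldots,X_n$. This product vanishes unless $\|y-u_1\|\le\tau$ and $\|y''-u_1\|>2\tau$, which forces $\tau<\|y-y''\|$. By (6), its $\mu$-integral is at most $\|y-y''\|^\alpha$. Fubini's theorem now shows that $S_h$ is an $n$-draw rule on $\mathcal P_\alpha$, with

$$|s(x_1,\ldots,x_n;x)|\le C\max\nolimits_i\|x_i-x\|^\alpha\tag{12}$$

for a constant $C$ that does not depend on $h$. In particular, all expected scores are finite.

Since $\int c_{\delta_x}\,\mathrm dQ(x)=c_Q$, we have

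$$\int R(c_P,c_{\delta_x})\,\mathrm dQ(x)=R(c_P,c_Q)+\int R(c_Q,c_{\delta_x})\,\mathrm dQ(x).$$

Hence $d(P,Q)=\int R(c_P,c_Q)\,\mathrm d\mu\ge0$. If $d(P,Q)=0$, then (5) gives $a_P=a_Q$ almost everywhere. Integration over $u_2$ yields $P*\varphi_\tau=Q*\varphi_\tau$ for almost all $\tau$. Normalizing $\varphi_\tau$ to a probability density and letting $\tau\to0$, we conclude that $P=Q$.

Finally, if $P=\delta_y$ then $a=f(y)$, and $b=0$ wherever $a\ne0$. Expression (11) reduces to $\Theta(0)(f(x)-f(y))^2+f(y)^2h(x)$, whose integral is (10). ■

### 4.3 Prescribed values at point forecasts

It remains to choose $h$. Put $\epsilon_n=16\,\Theta(0)/\log3$, so that $\epsilon_n\le15\,C_0/n^2$.

**Theorem 4.3** *Fix a norm on $\mathbb R^m$, a window and $n\ge4$.*

*(a) If $\alpha\in(0,2)$, there is an $n$-draw rule $S$, strictly proper relative to $\mathcal P_\alpha$, with*

$$\|x-y\|^\alpha\le S(\delta_y,x)\le9\|x-y\|^\alpha+2\epsilon_n\psi(x-y).$$

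*(b) Let $\alpha\in(0,1]$, and let $N\ge0$ satisfy $N(0)=0$ and $|N(z)-N(z')|\le\|z-z'\|^\alpha$. There is an $n$-draw rule $S$, strictly proper relative to $\mathcal P_\alpha$, with*

$$S(\delta_y,x)=N(x-y)+\epsilon_n\psi(x-y).$$

*Proof.* Write $z=x-y$. For part (a), take $h_{\tau,u}(x)=\mathbf 1\{\|x-u_1\|>2\tau\}$. The expectation in (10) is 1 if $\tau<\|z\|/3$ and 0 if $\tau\ge\|z\|$. The integral therefore lies between $\|z\|^\alpha/9$ and $\|z\|^\alpha$, and $S=9S_h$ has the stated property.

For part (b), let $N_r=(N-2r)_+$. With $r=\tau^\alpha$, let $h_{\tau,u}(x)$ be the truncation to $[0,1]$ of

$$\frac{N_r(x-u_1)-N_{3r}(x-u_2)}{8r}.\tag{13}$$

If $\|x-u_1\|\le2\tau$, then $N(x-u_1)\le2r$, so (8) holds.

In (10) we have $\|u_1-y\|^\alpha\le r$ and $\|u_2-y\|^\alpha\le3r$, whence $|N(x-u_1)-N(x-u_2)|\le4r$. The difference between $N(x-u_1)-2r$ and $N(x-u_2)-6r$ then lies in $[0,8r]$, as does the difference between their positive parts. Thus the truncation has no effect in (10).

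Let $F(r)=E\,N_r(z-r^{1/\alpha}U_1)$. This function is continuous, has $F(0)=N(z)$, and vanishes for $r\ge N(z)$. The integral in (10) equals

$$\int_0^\infty\frac{F(r)-F(3r)}{8r}\,\mathrm dr=\lim_{t\downarrow0}\int_t^{3t}\frac{F(r)}{8r}\,\mathrm dr=\frac{\log3}8\,N(z).$$

We take $S=(8/\log3)\,S_h$. ■

The function $N$ need not be convex. We can therefore subtract the unwanted term $\epsilon_n\psi$ from the target in advance, provided that $n$ is large enough.

## 5 Energy scores for non-Euclidean errors

### 5.1 Arbitrary norms and the maximum norm

**Theorem 5.1** *For every norm on $\mathbb R^m$ and every $\alpha\in(0,1]$, there is an exact $n$-draw rule that is strictly proper relative to $\mathcal P_\alpha$, with $n\le C_\alpha m^{\alpha/2}$. For the maximum norm, one can take $n\le C_\alpha m^{\alpha/4}$.*

*For the maximum norm, every $\alpha\in(0,2)$ and every $n\ge2$, there is also an $n$-draw rule, strictly proper relative to $\mathcal P_\alpha$, with distortion at most $C_\alpha(1+m^{\alpha/2}/n^2)$. The constant $C_\alpha$ depends on $\alpha$ only.*

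*Proof.* Suppose that $\alpha\le1$ and $\psi(z)\le A\|z\|^\alpha$. Choose $n\ge4$, of order $1+\sqrt A$, such that $\epsilon_nA\le\frac12$. Since $\|\cdot\|^\alpha$ and $\psi$ are even and subadditive, the function

$$N=\tfrac12\|\cdot\|^\alpha-\epsilon_n\psi$$

satisfies the conditions of Theorem 4.3(b). Twice the resulting rule is exact.

For an arbitrary norm, take $\varphi(v)$ proportional to $(1-\|v\|)_+$. The integral of $(1-\|v\|)_+^2$ is $2/((m+1)(m+2))$ times the volume of the unit ball. Hence $2\int\langle z,\nabla\varphi\rangle^2\le(m+2)^2\|z\|^2$, and (7) allows $A=\kappa_\alpha(m+2)^\alpha$.

For the maximum norm, take

$$\varphi(v)=\prod_{i=1}^m\cos(\pi v_i/2)\,\mathbf 1\{|v_i|\le1\}.\tag{14}$$

Then $\int\langle z,\nabla\varphi\rangle^2=\pi^2\|z\|_2^2/4$, so that

$$\psi(z)\le5\kappa_\alpha\|z\|_2^\alpha\le5\kappa_\alpha m^{\alpha/2}\|z\|_\infty^\alpha.\tag{15}$$

This proves the second claim. The last claim follows from (15) and Theorem 4.3(a) if $n\ge4$. If $n\in\{2,3\}$, use the energy score (1). ■

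The square of each factor in (14) is the density of least Fisher information on $[-1,1]$; see Bickel (1981).

### 5.2 The $\ell_p$ norms

Let $2<p<\infty$ and $\Delta=m^{1/2-1/p}$, so that $\|z\|_p\le\|z\|_2\le\Delta\|z\|_p$. Products and quotients of vectors are taken coordinatewise. From here on, $\psi$ refers to the maximum norm and the window (14).

Let $W$ have independent Fréchet components, with $\Pr(W_i\le w)=\exp(-w^{-p})$. Multiplying distribution functions shows that $\|Wz\|_\infty$ is distributed as $\|z\|_pW_1$. Hence

$$E\|Wz\|_\infty^\alpha=\gamma\,\|z\|_p^\alpha,\qquad\gamma=EW_1^\alpha.\tag{16}$$

This is the familiar property of max-stability (de Haan 1984), which Andoni (2017), among others, used to reduce $\ell_p$ norms to the maximum norm. Since $p>2$, the moment $EW_1^2$ is finite.

For an exact rule, we must distribute the unwanted term $E\psi(Wz)$ over the realizations of $W$, so that none receives too large a share. The following lemma, proved in the appendix, does so.

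**Lemma 5.2** *Let $2<p<\infty$ and $\alpha\in(0,1]$. There are even, subadditive functions $M_w:\mathbb R^m\to[0,\infty)$, for $w\in(0,\infty)^m$, jointly measurable in $(w,z)$, such that*

$$E\,M_W(z)=E\,\psi(Wz)\qquad\text{and}\qquad M_w(z)\le C_p\,\Delta^\alpha\|wz\|_\infty^\alpha$$

*for all $w$ and $z$, where $C_p$ depends on $p$ only.*

**Theorem 5.3** *Let $2<p<\infty$, and equip $\mathbb R^m$ with the $\ell_p$ norm. The following statements hold up to positive factors that depend only on $p$ and $\alpha$. They hold both for rules that are proper relative to $\mathcal P_{\rm f}$ and for rules that are strictly proper relative to $\mathcal P_\alpha$.*

*(a) If $\alpha\in(0,2)$ and $n\ge2$, the infimum of the distortions of $n$-draw rules is of order $1+m^{\alpha(1/2-1/p)}/n^2$.*

*(b) If $\alpha\in(0,1]$, the smallest $n$ for which an exact $n$-draw rule exists is of order $m^{\alpha(1/4-1/(2p))}$.*

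*Proof.* The lower bounds follow from Corollary 3.2 and $D\ge1$.

For the upper bounds, let $S_w$ be $n$-draw rules from Theorem 4.3 for the maximum norm, depending measurably on $w$. Let $P_w$ be the distribution of $wX$ when $X\sim P$, and define

$$S(P,x)=E\,S_W(P_W,Wx).\tag{17}$$

By (12) and $E\|W\|_\infty^\alpha<\infty$, this is an $n$-draw rule with finite expected scores on $\mathcal P_\alpha$. It is strictly proper, because every $S_w$ is and $P\mapsto P_w$ is injective.

For part (a) with $n\ge4$, let each $S_w$ be the rule of Theorem 4.3(a). By (15) and Jensen's inequality,

$$E\psi(Wz)\le5\kappa_\alpha(EW_1^2)^{\alpha/2}\|z\|_2^\alpha\le5\kappa_\alpha(EW_1^2)^{\alpha/2}\Delta^\alpha\|z\|_p^\alpha.$$

In view of (16), the rule $S/\gamma$ has distortion at most $9+C\Delta^\alpha/n^2$, where $C$ depends on $p$ and $\alpha$. For $n\in\{2,3\}$, use the energy score, whose distortion is at most $\Delta^\alpha$.

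For part (b), choose $n\ge4$, of order $\Delta^{\alpha/2}$, such that $\epsilon_nC_p\Delta^\alpha\le\frac12$. By Lemma 5.2, the function

$$N^{(w)}(z)=\tfrac12\|z\|_\infty^\alpha-\epsilon_nM_w(z/w)$$

satisfies the conditions of Theorem 4.3(b) for every $w$. Let $S_w$ be the resulting rule, which is measurable in $w$ by (13). With $z=x-y$, the rule (17) satisfies

$$S(\delta_y,x)=E\Big[\tfrac12\|Wz\|_\infty^\alpha-\epsilon_nM_W(z)+\epsilon_n\psi(Wz)\Big]=\frac\gamma2\,\|z\|_p^\alpha.$$

Thus $2S/\gamma$ is exact. ■

## 6 Discussion

Our results count the draws that unbiasedness requires. They give no useful control of the variance or the computational cost of the estimate, and the constant in Lemma 4.1 is large. Operational use would call for further work on all three.

Three questions about the number of draws remain open. For the maximum norm and $\alpha\le1$, our bounds differ by a factor of order $(\log m)^{\alpha/4}$. For the least favorable norm on $\mathbb R^m$, we place the exponent of $m$ only between $\alpha/4$ and $\alpha/2$. For $1<\alpha<2$ and $2<p<\infty$, we obtain bounded distortion with the optimal order of draws, but we have not constructed exact rules.

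## Appendix

*Proof of Lemma 4.1.* Let $k=\lfloor(n+2)/3\rfloor$, so that $k\ge2$ and $k\ge n/3$, and put $\eta=k^{-2}$. Write $b=\sin^2t$ with $t\in[0,\pi/2]$. Let $J$ be the difference of two independent uniform variables on $\{0,\ldots,k-1\}$. The normalized Fejér kernel

$$F(b)=\Big(\frac{\sin kt}{k\sin t}\Big)^2=1-2E\sin^2(Jt)$$

is a polynomial of degree $k-1$ in $b$, with $F(0)=1$. Thus $q(b)=(1-F(b))/b$ is a polynomial of degree $k-2$. We claim that

$$\frac1{10(\eta+b)}\le q(b)\le\frac2{\eta+b},\qquad b\in[0,1].\tag{18}$$

Since $EJ^2=(k^2-1)/6$, $|\sin Jt|\le|J|\sin t$ and $F\ge0$, we have $q(b)\le\min(k^2,1/b)$. This gives the upper bound. If $k^2b\ge2$, then $F(b)\le\frac12$ and $q(b)\ge1/(2b)$. If $k^2b\le2$, then $t\le\pi/4$, so that $t\le\pi\sin t/\sqrt8\le\pi/(2k)$. In this case $|\sin Jt|\ge2|J|t/\pi$, whence $q(b)\ge4(k^2-1)/(3\pi^2)\ge k^2/10$. This proves (18).

Let $\Psi(b)=\int_b^1(v-b)\,q(v)^3\,\mathrm dv$, a polynomial of degree $3k-4\le n-2$. On $[0,1]$, the bounds (18) give

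$$\Psi''(b)\ge\frac{10^{-3}}{(\eta+b)^3},\qquad0\le-\Psi'(b)\le\frac4{(\eta+b)^2},\qquad0\le\Psi(b)\le\frac4\eta.$$

Hence $4(\Psi')^2/\Psi''\le64000/\eta$. Moreover, $-\Psi'(0)\ge\int_0^\eta q^3\ge1/(8000\eta^2)$. The polynomial

$$\Theta=\frac{\Psi+64000/\eta}{-\Psi'(0)}$$

therefore has all the required properties, since $\Theta(0)$ is at most a constant multiple of $\eta\le9/n^2$. ■

*Proof of Lemma 5.2.* We first express $\psi$ through the maximum norm. For the window (14), $\rho(z)=\prod_i\rho_1(|z_i|)$, where

$$\rho_1(t)=(1-t/2)\cos(\pi t/2)+\pi^{-1}\sin(\pi t/2)\quad\text{for }0\le t\le2,$$

and $\rho_1(t)=0$ for $t\ge2$. This function is continuous, decreases strictly from 1 to 0 on $[0,2]$, and satisfies $1-\rho_1(t)\le\pi^2t^2/8$. Let $V$ be independent of $W$, with independent components such that

$$\Pr(V_i\le v)=\rho_1(1/v)\,\rho_1(1/(\lambda v)),\qquad v>0.$$

Then $0<\Pr(V_i>v)\le2/v^2$ and $K(z/\tau)=\Pr(\|Vz\|_\infty\le\tau)$. Consequently $\psi(z)=E\|Vz\|_\infty^\alpha$. With $T=VW$ and $\beta=2EW_1^2$, we obtain

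$$E\psi(Wz)=E\|Tz\|_\infty^\alpha,\qquad0<\Pr(T_1>t)\le\beta/t^2.$$

Put $t_0=2\sqrt{\beta m}$, $w_0=m^{1/p}$ and $L=t_0/w_0=2\sqrt\beta\,\Delta$. Then

$$\Pr(T_1>t_0)\le\frac1{4m},\qquad E\big[T_1\mathbf 1\{T_1>t_0\}\big]\le\frac{2\beta}{t_0}=\frac{t_0}{2m},\qquad\Pr(W_1>w_0)=1-e^{-1/m}\ge\frac1{2m}.$$

The ratios $g_0=\Pr(T_1\le t_0)/\Pr(W_1\le w_0)$ and $g_1=\Pr(T_1>t_0)/\Pr(W_1>w_0)$ therefore satisfy

$$g_0\le e^{1/m},\qquad g_1\le\tfrac12,\qquad g_1\,E[T_1\mid T_1>t_0]\le t_0.\tag{19}$$

Next we compare $T_1$ and $W_1$ below their thresholds. Let $0<t\le t_0$ and $\nu=(t_0/t)^p\ge1$. By Jensen's inequality,

$$\Pr(T_1\le t)=E\exp(-V_1^p/t^p)\ge\Pr(T_1\le t_0)^\nu.$$

Since $\Pr(T_1\le t_0)\ge e^{-1/m}$, it follows that

$$\Pr(T_1\le t\mid T_1\le t_0)\ge e^{-(\nu-1)/m}=\Pr(LW_1\le t\mid W_1\le w_0).$$

Let $\chi$ be the quantile transform that takes the continuous distribution of $W_1$ given $W_1\le w_0$ to the distribution of $T_1$ given $T_1\le t_0$. The last inequality shows that $\chi(w)\le Lw$ on $(0,w_0]$.

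For $w\in(0,\infty)^m$, let $I=\{i:w_i>w_0\}$ and $j=|I|$. Define a random vector $T^w$ as follows. For $i\notin I$, set $T_i^w=\chi(w_i)$. For $i\in I$, draw $T_i^w$ independently from the distribution of $T_1$ given $T_1>t_0$. Put

$$M_w(z)=g_0^{\,m-j}g_1^{\,j}\,E\|T^wz\|_\infty^\alpha.$$

This function is jointly measurable and even, and it is subadditive because $\alpha\le1$.

For each set $I$, the weight $g_0^{m-j}g_1^j$ converts the probability that $\{i:W_i>w_0\}=I$ into the probability that $\{i:T_i>t_0\}=I$. The distribution of $T^W$ given the first event equals that of $T$ given the second. Summing over $I$ yields $EM_W(z)=E\|Tz\|_\infty^\alpha=E\psi(Wz)$.

Finally, $T_i^w/(Lw_i)$ is at most 1 if $i\notin I$. If $i\in I$, it is at most $T_i^w/t_0$, which exceeds 1. As $\alpha\le1$,

$$\|T^wz\|_\infty^\alpha\le L^\alpha\|wz\|_\infty^\alpha\Big(1+\sum_{i\in I}T_i^w/t_0\Big).$$

Together with (19), this gives

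$$M_w(z)\le e\,(2^{-j}+j\,2^{1-j})\,L^\alpha\|wz\|_\infty^\alpha\le2e\,L^\alpha\|wz\|_\infty^\alpha,$$

which is the desired bound. ■
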